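# Beyond First-Order Refinement for the Rolling Stock Rotation Problem with Predictive Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rolling stock rotation problem with predictive maintenance (RSRP-PdM), the costs of a vehicle depend on $n$ health parameters that change with every service. Prause and Borndörfer round these parameters to a grid and obtain integer flow programs whose values converge to the optimum from below. Their theorem requires alignment and monotonicity conditions, and it guarantees an error $\varepsilon$ with on the order of $\varepsilon^{-n}$ variables per service. We remove these conditions and lower the exponent, while keeping the form of the integer program. Up to logarithmic factors, $\varepsilon^{-3n/4}$ variables suffice for $C^2$ data. For $C^r$ data whose degradation functions are constant or have invertible Jacobians, $\varepsilon^{-n/2-n/(2r)}$ variables suffice. The linear relaxations converge at the same rate to the relaxation of the exact model. Finally, we show that no graph that underestimates all rotations achieves an exponent below $n/2$, and that no such graph obtained by rounding achieves an exponent below $n$.

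## 1 Introduction

Predictive maintenance schedules workshop visits according to the forecast condition of a vehicle. This forecast is a probability distribution, and its parameters depend on all services operated since the last maintenance. The expected failure costs of a trip are therefore known only once the preceding part of the rotation has been chosen.

A flow model can account for this dependence by copying each event of the timetable once for every point of a grid of health states. The result is an ordinary integer linear program (ILP), but it grows quickly when the grid is refined. This article asks how large the program has to be to reach a given accuracy.

### 1.1 Related Work

The state-expanded event-graph (SEEG) for RSRP-PdM was introduced in [2] for one health parameter and extended to $n$ parameters by Prause and Borndörfer [1]. They prove that suitable rounding yields lower bounds that increase under refinement, with an error proportional to the mesh width $h$ [1, Corollary 9, Theorems 12 and 13, Corollary 14]. They assume Lipschitz continuous data and a $C^1$ failure probability $\mathbb P_f$ whose domains of monotonicity are ordered and separated by axis-parallel hyperplanes. In addition, each degradation function $\Delta$ has to be *aligned*, i.e., $\mathbb P_f(\theta)\le\mathbb P_f(\varphi)$ must imply $\mathbb P_f(\Delta(\theta))\le\mathbb P_f(\Delta(\varphi))$. Their later article [3] treats a rolling horizon version by local search. We are not aware of a better error bound for RSRP-PdM.

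Expanded graphs can also be refined adaptively. Examples are dynamic discretization discovery [4] and the dual-guided refinement of [5], which reaches the linear programming (LP) bound of the full graph after finitely many steps. Our concern is instead the worst-case size needed for a prescribed error.

Our node labels come from max-plus methods in optimal control. Fleming and McEneaney [6] expand value functions in quadratic basis functions, and the arc costs in Lemma 2 below are their transition coefficients. A related finite element method is analyzed in [7]. Gaubert, McEneaney, and Qu [8] show that approximating a smooth value function takes on the order of $\varepsilon^{-n/2}$ quadratics, and they credit Lakhoua with attaining this order by finite elements. The exponent $n/2$ is thus known for value functions. RSRP-PdM raises two further difficulties. The vehicles are coupled, so every rotation has to be approximated, not only a cheapest one. Moreover, $\varepsilon^{-n/2}$ basis functions have $\varepsilon^{-n}$ transition coefficients, so the ILP would be no smaller than that of [1].

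To reduce the number of arcs, we borrow the splitting of indices from the fast Fourier transform [9], the coordinatewise layers of Auricchio et al. [10], and the idea behind kick factorizations of symplectic maps [11]. Our negative result uses a fooling set argument [12]. All statements needed from these techniques are proved below.

### 1.2 Contribution

The main result is Theorem 9. It gives flow programs of the type used in [1] whose values increase to the optimum of RSRP-PdM, without any alignment or monotonicity assumption. The following table lists the number of variables per arc of the event-graph for an error of $\varepsilon$ per vehicle. Constants and logarithmic factors are omitted.

| Result | Assumptions | Variables |
|---|---|---|
| [1] | Lipschitz, aligned, monotonicity conditions | $\varepsilon^{-n}$ |
| Theorem 9 | Lipschitz | $\varepsilon^{-n}$ |
| Theorem 9 | $C^2$ | $\varepsilon^{-3n/4}$ |
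| Theorem 9 | $C^r$, degradation constant or with invertible Jacobian | $\varepsilon^{-n/2-n/(2r)}$ |

If only nodes are counted, $\varepsilon^{-n/2}$ is reached for all $C^2$ data. Theorem 10 shows that the exponent $n/2$ is optimal. It also shows that no choice of discretization and rounding function, adaptive or not, improves the exponent $n$ in general.

### 1.3 Outline

Section 2 states the problem, and Section 3 describes expanded graphs and their flow problem. In Section 4, we construct a graph with second-order error. Its number of arcs is reduced in Section 5. Section 6 contains the main theorem and Section 7 the limits on the order of convergence. We conclude in Section 8.

## 2 Problem Formulation

We use the model of [1] with parameter space $\Theta=[0,1]^n$ and vehicle set $\mathcal V$. The Euclidean norm is denoted by $|\cdot|$.

The *event-graph* $\mathcal E$ is a finite acyclic digraph. Its nodes are the events, i.e., pairs of a location and a time, together with an artificial source and sink for each location. Each vehicle has a *start arc* from a source to an event, and *end arcs* lead from events to sinks. These arcs have constant costs. The arcs between events are called *services* and represent trips, deadhead trips, waiting, and maintenance.

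A vehicle that begins service $a$ with parameter $\theta$ pays $g_a(\theta)$ and finishes with parameter $\Delta_a(\theta)\in\Theta$. In [1], a trip has $g_a=c_a+c_F\,\mathbb P_f\circ\Delta_a$, where $c_F$ is the cost of a failure. The other services have constant costs, and maintenance has a constant $\Delta_a$.

A *rotation* $\pi$ is a source-sink path, and we assume that every event lies on one. Let $a_1,\dots,a_m$ be its services and $\theta_0$ the initial parameter of its vehicle. Then
$$\theta_k=\Delta_{a_k}(\theta_{k-1}),\qquad c(\pi)=c^{\rm start}+\sum_{k=1}^m g_{a_k}(\theta_{k-1})+c^{\rm end}.$$

A *plan* assigns nonnegative weights to the rotations such that each trip $t$ carries its required number $n_t$ of vehicles, each start arc carries weight at most one, and the same weight starts and ends at each location. RSRP-PdM asks for an integral plan of minimum cost $\mathrm{OPT}$, and we assume that one exists. The minimum over all plans is denoted by $\mathrm{LP}$. This is the LP bound of the completely expanded event-graph of [1].

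Let $q$ be the largest number of arcs in a rotation, and let $L_a\ge1$ be a Lipschitz constant of $\Delta_a$. We write $\Lambda$ for the largest product of the $L_a$ along a rotation. It takes the place of the factor $L^q$ in [1].

**Definition 1.** Let $\kappa\ge1$. An instance is *$1$-smooth* if all $\Delta_a$ are Lipschitz and all $g_a$ are $\kappa$-Lipschitz. For $r\ge2$, it is *$r$-smooth* if all $\Delta_a$ and $g_a$ are $C^r$ on $\Theta$ and their derivatives of orders $1,\dots,r$ have operator norm at most $\kappa$. For $r\ge3$, we also require that each $\Delta_a$ is constant or satisfies $\|D\Delta_a(\theta)^{-1}\|\le\kappa$ on $\Theta$.

The normal, Weibull, and gamma failure probabilities of [1] are infinitely differentiable on every compact cuboid of admissible parameters. Alignment, in contrast, fails for very simple wear.

**Example 1.** Take normal health states with $(\mu,\sigma^2)\in[0,1]\times[0.01,0.04]$ and $\Delta(\mu,\sigma^2)=(0.9\mu,\ 0.9\sigma^2+0.004)$. After scaling the cuboid, these data are $r$-smooth for every $r$. The failure probability is a strictly decreasing function of $\mu/\sigma$. This ratio equals one at $(0.1,0.01)$ and at $(0.2,0.04)$, but it differs at their images. Hence $\Delta$ is not aligned.

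## 3 Expanded Event-Graphs and Their Flow Problem

A *network* from $X$ to $Y$ is a finite acyclic digraph with real arc costs. It has input nodes indexed by $X$ without incoming arcs, and separate output nodes indexed by $Y$ without outgoing arcs. The least cost of a path from $x$ to $y$ is $\operatorname{dist}(x,y)$, which is $\infty$ if there is no path.

**Definition 2.** An *expansion* $G$ of $\mathcal E$ keeps the artificial nodes and replaces each event by a finite set of *state nodes*. It replaces each arc by a network between the corresponding node sets, with its own inner nodes. A source-sink path of $G$ is a *counterpart* of the rotation whose networks it traverses. The least cost of a counterpart of $\pi$ is $c_G(\pi)$. We call $G$ *deterministic* if in each network every input reaches at most one output.

Every SEEG is a deterministic expansion, whichever discretization and rounding function it uses.

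For an arc $a$ of $\mathcal E$, let $A(a)$ be the set of arcs leaving the inputs of its network. The program (AP) asks for a nonnegative integral flow $x$ of minimum cost in $G$ subject to the following constraints:

- $x(A(t))=n_t$ for each trip $t$, and $x(A(a))\le1$ for each start arc $a$;
- flow is conserved at all nodes except the sources and sinks;
- for each location, the outflow of the source equals the inflow of the sink.

In our graphs, $A(a)$ is a single arc for each start arc $a$, so this is exactly the formulation (AP) of [1]. We denote its value by $\mathrm{OPT}_G$ and the value of its linear relaxation by $\mathrm{LP}_G$.

**Lemma 1.** *The values $\mathrm{OPT}_G$ and $\mathrm{LP}_G$ depend monotonically on $c_G$. If $c-\varepsilon\le c_G\le c$ on all rotations, then*
$$\mathrm{OPT}-\varepsilon|\mathcal V|\le \mathrm{OPT}_G\le \mathrm{OPT},\qquad \mathrm{LP}-\varepsilon|\mathcal V|\le \mathrm{LP}_G\le \mathrm{LP},$$
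*and an optimal solution of (AP) yields an integral plan of true cost at most $\mathrm{OPT}_G+\varepsilon|\mathcal V|$.*

*Proof.* Since $G$ is acyclic, a feasible flow decomposes into source-sink paths, with integral weights if the flow is integral. Their rotations form a plan. Conversely, a plan gives a feasible flow along cheapest counterparts. So $\mathrm{OPT}_G$ and $\mathrm{LP}_G$ are the optimal values of the integral and fractional plans under the costs $c_G$. The claims follow because a plan has total weight at most $|\mathcal V|$. ∎

## 4 Constructing a Graph with Second-Order Error

In this section, the instance is $2$-smooth. A node will not represent the parameter $\theta$ itself, but a point $\theta-p/K$, where $p$ is the gradient of the remaining costs of the rotation. We choose the arc costs so that this point is the cheapest one to pass through. Missing it by $h$ then changes the costs only by order $h^2$.

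### 4.1 Constructing the Nodes

Let $1/h$ be a positive integer. Each event receives one state node for every point of
$$\mathcal D_h=\{-\tfrac12,-\tfrac12+h,\dots,\tfrac32\}^n .$$
For $x\in[-\frac12,\frac32]^n$, let $[x]$ be a fixed nearest point of $\mathcal D_h$. Then $|x-[x]|\le\eta:=\sqrt n\,h/2$.

For an event $e$, consider all paths from $e$ to a sink. Let $d_e\in[1,q]$ be their largest number of arcs and $\Lambda_e\in[1,\Lambda]$ their largest product of the $L_a$. With a parameter $\lambda\ge1$, we set
$$P_e=\kappa d_e\Lambda_e,\qquad K_e=2\lambda\kappa^2q\,d_e\Lambda_e^2 .$$
Note that $P_e/K_e\le1/(2\lambda)$.

When a service $a=(e,e')$ is fixed, we abbreviate $g=g_a$, $\Delta=\Delta_a$, $K=K_e$, and $K'=K_{e'}$. From $d_e\ge d_{e'}+1$ and $\Lambda_e\ge L_a\Lambda_{e'}$, we obtain
$$\kappa+L_aP_{e'}\le P_e,\qquad L_aK'\le K,\qquad K-L_a^2K'\ge\frac K{d_e}\ge2\lambda,\qquad \kappa+\kappa P_{e'}\le\frac K{2d_e}.\tag{1}$$

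### 4.2 Constructing the Arcs

For a service $a=(e,e')$, define
$$F_a(\theta,u,v)=g(\theta)+\frac{K'}2|\Delta(\theta)-v|^2-\frac K2|\theta-u|^2 .$$

**Definition 3.** A triple $(\theta,u,v)$ with $\theta\in\Theta$ is *matched* if there is a vector $p'$ with $|p'|\le P_{e'}$ such that
$$u=[\theta-p/K],\qquad v=[\Delta(\theta)-p'/K'],\qquad\text{where } p=\nabla g(\theta)+D\Delta(\theta)^Tp'.$$
A network from $\mathcal D_h$ to $\mathcal D_h$ is *$\delta$-accurate* for $a$ if

- (i) $\operatorname{dist}(u,v)\ge F_a(\theta,u,v)-\delta$ for all $\theta\in\Theta$ and $u,v\in\mathcal D_h$, and
- (ii) $\operatorname{dist}(u,v)\le F_a(\theta,u,v)+\delta$ for all matched triples.

By (1), we have $|p|\le P_e$, so both points to be rounded lie in $[-\frac12,\frac32]^n$. For a matched triple, write $u=\theta-p/K+\xi$ and $v=\Delta(\theta)-p'/K'+\xi'$ with $|\xi|,|\xi'|\le\eta$. Then $\nabla_\theta F_a=K\xi-K'D\Delta(\theta)^T\xi'$, and hence
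$$|u-\theta|,\ |v-\Delta(\theta)|\le\frac1{2\lambda}+\eta,\qquad|\nabla_\theta F_a(\theta,u,v)|\le2K\eta.\tag{2}$$

**Lemma 2.** *The complete bipartite network with arc costs $\max_{\theta\in\Theta}F_a(\theta,u,v)$ is $\delta_0$-accurate for $\delta_0=2n\lambda\kappa^2q^3\Lambda^2h^2$.*

*Proof.* Condition (i) is immediate. Let $(\theta,u,v)$ be matched, let $\theta+z\in\Theta$, and put $y=\Delta(\theta+z)-\Delta(\theta)$. Expanding the squares gives
$$\begin{aligned}F_a(\theta+z,u,v)-F_a(\theta,u,v)={}&\big(g(\theta+z)-g(\theta)+\langle p',y\rangle-\langle p,z\rangle\big)\\&+\big(K\langle\xi,z\rangle-K'\langle\xi',y\rangle\big)+\tfrac12\big(K'|y|^2-K|z|^2\big).\end{aligned}$$
The first term is the first-order Taylor remainder of $g+\langle p',\Delta\rangle$, so it is at most $\frac12(\kappa+\kappa P_{e'})|z|^2$. Using $|y|\le L_a|z|$ and (1), the whole expression is at most
$$2K\eta|z|-\frac K{4d_e}|z|^2\le4d_eK\eta^2\le\delta_0 .\qquad∎$$

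### 4.3 The Resulting Graph

Let $\delta\ge\delta_0$, and replace each service by a $\delta$-accurate network. The start arc of a vehicle with initial parameter $\theta_0$ and first event $e$ is replaced by one arc of cost $c^{\rm start}-3q\delta$, followed by an arc of cost $\frac{K_e}2|\theta_0-u|^2$ to each $u\in\mathcal D_h$. An end arc is replaced by an arc of cost $c^{\rm end}$ from each state node.

**Lemma 3.** *In this expansion, every rotation satisfies*
$$c(\pi)-4q\delta\le c_G(\pi)\le c(\pi)-2q\delta.\tag{3}$$

*Proof.* Let $\pi$ visit the events $e_0,\dots,e_m$, where $m+2\le q$. For all $u_0,\dots,u_m\in\mathcal D_h$, the quadratic terms telescope:
$$\frac{K_{e_0}}2|\theta_0-u_0|^2+\sum_{k=1}^mF_{a_k}(\theta_{k-1},u_{k-1},u_k)=\sum_{k=1}^mg_{a_k}(\theta_{k-1})+\frac{K_{e_m}}2|\theta_m-u_m|^2 .$$
By (i), every counterpart therefore costs at least $c(\pi)-3q\delta-m\delta$.

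For the upper bound, we use the adjoint recursion
$$p_m=0,\qquad p_{k-1}=\nabla g_{a_k}(\theta_{k-1})+D\Delta_{a_k}(\theta_{k-1})^Tp_k .$$
Backward induction and (1) give $|p_k|\le P_{e_k}$. With $u_k=[\theta_k-p_k/K_{e_k}]$, all triples $(\theta_{k-1},u_{k-1},u_k)$ are matched, and $\frac12K_{e_m}|\theta_m-u_m|^2\le\delta_0$. By (ii), some counterpart costs at most $c(\pi)-3q\delta+(m+1)\delta$. ∎

## 5 Reducing the Number of Arcs

The networks of Lemma 2 have on the order of $h^{-2n}$ arcs. We now construct accurate networks with about $h^{-n}$ arcs.

From here on, the constant in $O(\cdot)$ is at most $C(\kappa q\Lambda)^C$, where $C$ depends only on $n$ and $r$. A quantity is *small* if it lies below the reciprocal of a suitable constant of this form.

A network *realizes $f$ up to $\delta$* if $|\operatorname{dist}-f|\le\delta$ on $X\times Y$. Without adding arcs, we can restrict $X$ and $Y$, reverse the network, or multiply its costs by a nonnegative number. We can also add a *separable* function $\alpha(x)+\beta(y)$ by changing the costs of the first and last arcs. Concatenating networks with distances $f_1$ and $f_2$ gives the distance $\min_w(f_1(x,w)+f_2(w,y))$.

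### 5.1 Bilinear Costs

We begin with two auxiliary constructions.

**Lemma 4.** *For $R\ge2$, the function $xy$ on $\{0,\dots,R-1\}^2$ is realized exactly with $O(R\log^5R)$ arcs.*

*Proof.* Let $S(R)$ be the least possible number of arcs. By translation, reflection, and the operations above, $S(R)$ arcs also suffice for any real multiple of $xy$ plus a separable function, on any two sets of at most $R$ consecutive integers.

Let $b\ge2$, $B=2b$, and $X=\{Bx_1+x_0:0\le x_0,x_1<b\}$. Take $x=Bx_1+x_0$ and $y=By_1+y_0$ in $X$. For an integer $t$ with $|t|<b$, put $w=y_1-x_1-t$. Expanding both sides shows
$$\begin{aligned}xy+\tfrac{B^2}2w^2+Bw(y_0-x_0)={}&\big(\tfrac{B^2}2x_1^2+B^2x_1t+B(x_1+t)x_0\big)+\big(\tfrac{B^2}2t^2+x_0y_0\big)\\&+\big(\tfrac{B^2}2y_1^2-B^2y_1t+B(y_1-t)y_0\big).\end{aligned}$$
Since $w$ is an integer and $|y_0-x_0|<B/2$, the left side is at least $xy$. Equality holds for $t=y_1-x_1$. Thus $xy$ is realized on $X\times X$ by three stages
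$$(x_1,x_0)\to(t,x_0)\to(t,y_0)\to(y_1,y_0)$$
whose costs are the three terms on the right.

Each stage keeps one coordinate fixed, and for each value of it the costs are bilinear plus separable. So each stage consists of at most $2b$ networks with $S(b)$ arcs. As $\{0,\dots,2b^2-1\}=X\cup(X+b)$, four copies of the construction give $S(2b^2)\le24b\,S(b)$.

Put $s_\ell=2^{-\ell}S(2^\ell)$. For $\ell\ge2$ and $b=2^{\lfloor\ell/2\rfloor}$, we have $b^2\le2^\ell\le2b^2$, so $s_\ell\le24s_{\lfloor\ell/2\rfloor}$. With $s_1\le2$, induction yields $s_\ell\le2\ell^5$. The claim follows because $S$ is nondecreasing. ∎

**Lemma 5.** *Let $M$ be an $n\times n$ matrix with entries $O(1)$. Let $X$ and $Y$ be subsets of translates of $h\{0,\dots,R-1\}^n$, where $R\ge2$. Then $\langle x,My\rangle$ is realized up to $O(h^2)$ with $O(R^n\log^5R)$ arcs.*

*Proof.* Translations contribute only separable terms. After scaling, we may assume that $h=1$, that $X=Y=\{0,\dots,R-1\}^n$, and that all entries of $M$ lie in $[-1,1]$.

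First, consider an upper triangular matrix $U$ and the form
$$\langle w,Uy\rangle=\sum_{j=1}^ny_j\Big(U_{jj}w_j+\sum_{i<j}U_{ij}w_i\Big)$$
on two integer cubes of side $O(R)$. We replace $w_j$ by $y_j$ in the order $j=n,\dots,1$ and pay the $j$th summand in that step. The coordinates $w_i$ with $i<j$ are still present at this point. So each step consists of $O(R^{n-1})$ networks from Lemma 4, and the form is realized exactly.

In general, Gaussian elimination with partial pivoting gives $M=\Pi A^TU$, also for singular $M$. Here $\Pi$ is a permutation matrix, and $A$ and $U$ are upper triangular with entries of absolute value at most $2^{n-1}$. By permuting the coordinates of $x$, we may drop $\Pi$. Then
$$\langle x,My\rangle+\tfrac12|w-Ax+Uy|^2=\tfrac12|Ax|^2-\langle w,Ax\rangle+\tfrac12|w|^2+\langle w,Uy\rangle+\tfrac12|Uy|^2 .$$
Let $w$ range over an integer cube of side $O(R)$ that contains a nearest integer point to each $Ax-Uy$. The minimum of the right side over $w$ is realized by concatenating two triangular networks. By the left side, it exceeds $\langle x,My\rangle$ by at most $n/8$. ∎

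### 5.2 Polynomial Costs

For the rest of this section, let $r\ge2$ and $\rho=h^{2/(r+1)}$. Thus $h\le\rho\le1$ and $\rho^{r+1}=h^2$. We need a quantitative form of the implicit function theorem.

**Lemma 6.** *Let $\Psi(z,y)$ be a polynomial whose degree and number of variables are bounded in terms of $n$ and $r$, and whose nonconstant coefficients are $O(1)$. Suppose that $\nabla_y\Psi(0,0)=0$ and $D_y^2\Psi(0,0)\succeq\gamma I$, where $\gamma>0$ depends only on $n$ and $r$. Then there is $\sigma>0$ with $1/\sigma=O(1)$ such that the following holds for small $|z|$.*

*The function $\Psi(z,\cdot)$ is $\gamma/2$-strongly convex on the ball $|y|\le\sigma$. Its minimizer $y(z)$ on this ball is interior and satisfies $|y(z)|\le\frac2\gamma|\nabla_y\Psi(z,0)|$. The minimizer and the minimum value are smooth in $z$, and their derivatives of orders $1,\dots,r+1$ are $O(1)$.*

*Proof.* The third derivatives of $\Psi$ are $O(1)$ for $|y|,|z|\le1$. Hence $D_y^2\Psi\succeq\frac\gamma2I$ for $|y|,|z|\le\sigma$ with a suitable $\sigma\le1$. Optimality gives $\langle\nabla_y\Psi(z,y(z)),y(z)\rangle\le0$, so strong convexity yields
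$$\tfrac\gamma2|y(z)|^2\le-\langle\nabla_y\Psi(z,0),y(z)\rangle .$$
This proves the bound on $y(z)$. As $\nabla_y\Psi(z,0)=O(|z|)$, the minimizer is interior for small $|z|$ and solves $\nabla_y\Psi=0$. By the implicit function theorem, it is smooth. Its derivatives are fixed polynomials in the derivatives of $\Psi$ and the entries of $(D_y^2\Psi)^{-1}$, all of which are $O(1)$. The chain rule gives the statement on the minimum value. ∎

**Lemma 7.** *Let $f(u,v)$ be a polynomial on $\mathbb R^n\times\mathbb R^n$ of degree at most $r$, with nonconstant coefficients $O(1)$ and bilinear part $\langle u,Mv\rangle$. If $r\ge3$, assume $\|M^{-1}\|=O(1)$. Let $X$ and $Y$ be subsets of translates of $h\mathbb Z^n$ within distance $O(\rho)$ of the origin. For small $\rho$, the function $f$ is realized on $X\times Y$ up to $O(h^2)$ with $O((\rho/h)^n\log^5(2/h))$ arcs.*

*Proof.* For $r=2$, this is Lemma 5. Let $r\ge3$, and put $x=-M^Tu$ and $z=(x,v)$. Up to separable terms,
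$$f=\tfrac12|x-v|^2+f_3(z),$$
where $f_3$ has terms of degrees $3,\dots,r$ and coefficients $O(1)$. We connect $x$ to $v$ by a chain of quadratic links and generate $f_3$ by costs at the intermediate nodes.

*Step 1: The chain.* Let $m=\binom{n+r}{r}$. Choose $t_j\in(\frac{j-1}m,\frac jm)^n$ for $j=1,\dots,m$ such that no nonzero polynomial of degree at most $r$ vanishes at all $t_j$. This is possible because each new point can be chosen to reduce the dimension of the space of polynomials vanishing so far.

Put $T_j=\operatorname{diag}(t_j)$, $T_0=0$, and $T_{m+1}=I$. For $w=(w_1,\dots,w_m)$, with $w_0=x$ and $w_{m+1}=v$, define
$$Q(z,w)=\frac12\sum_{j=1}^{m+1}\big\langle w_j-w_{j-1},(T_j-T_{j-1})^{-1}(w_j-w_{j-1})\big\rangle .$$
Let $Ez$ be the vector with blocks $E_jz=x+T_j(v-x)$. The cross terms telescope, so
$$Q(z,Ez+y)=\tfrac12|x-v|^2+Q(0,y).$$
The form $Q(0,\cdot)$ is positive definite and depends only on $n$ and $r$.

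*Step 2: A spanning property.* We claim that every homogeneous polynomial in $z$ of degree $d\le r$ equals $\sum_jH_j(E_jz)$ for some homogeneous polynomials $H_j$ of degree $d$. For a multi-index $\alpha$ of order $d$, we have
$$(E_jz)^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta t_j^\beta\,x^{\alpha-\beta}(v-x)^\beta .$$
The matrix $(t_j^\beta)$, with $\beta$ ranging over the multi-indices of order at most $r$, is invertible. So each $x^{\alpha-\beta}(v-x)^\beta$ is a linear combination of the $(E_jz)^\alpha$. These products span the homogeneous polynomials of degree $d$, which proves the claim. The $H_j$ can be obtained by a linear map that depends only on $n$ and $r$.

*Step 3: Matching the terms of $f_3$.* Consider $W(w)=\sum_jW_j(w_j)$, where the $W_j$ have terms of degrees $3,\dots,r$ and coefficients $O(1)$. Lemma 6 applies to $Q(0,y)+W(Ez+y)$. It gives a minimizer $y_W(z)=O(|z|^2)$ and a minimum value $\psi_W(z)$.

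For $d=3,\dots,r+1$, we construct $W$ with $f_3-\psi_W=O(|z|^d)$. For $d=3$, take $W=0$. Suppose that $W$ works for some $d\le r$. By Step 2, the Taylor term of degree $d$ of $f_3-\psi_W$ equals $H(Ez)$, where $H(w)=\sum_jH_j(w_j)$ is homogeneous of degree $d$ with coefficients $O(1)$. For small $|z|$, each of the minimizers $y_W$ and $y_{W+H}$ is feasible for the other problem. Therefore
$$H(Ez+y_{W+H})\le\psi_{W+H}(z)-\psi_W(z)\le H(Ez+y_W).$$
Both bounds equal $H(Ez)+O(|z|^{d+1})$, so $W+H$ works for $d+1$. The final $W$ satisfies $f_3-\psi_W=O(\rho^{r+1})=O(h^2)$ for $(u,v)\in X\times Y$.

*Step 4: Discretizing the chain.* For $(u,v)\in X\times Y$, the minimizer $w^*=Ez+y_W(z)$ is $O(\rho)$. Let $\mathcal B\subset h\mathbb Z^n$ be a cube of radius $O(\rho)$ that contains a nearest grid point to each block of each such $w^*$. For small $\rho$, all $w\in\mathcal B^m$ satisfy $|w-Ez|\le\sigma$, so none has a lower value than $w^*$. Since the gradient vanishes at $w^*$, rounding $w^*$ increases the value by $O(h^2)$. Hence
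$$\min_{w\in\mathcal B^m}\big(Q(z,w)+W(w)\big)=\tfrac12|x-v|^2+f_3(z)+O(h^2).$$
Each link of the chain $u\to w_1\to\dots\to w_m\to v$ has bilinear plus separable costs, with a matrix of norm $O(1)$. Concatenating $m+1$ networks from Lemma 5 with $R=O(\rho/h)$ completes the proof. ∎

### 5.3 The Costs of a Service

Next, we increase $\lambda$ so that matched nodes lie close to the true parameter. This allows us to apply Lemma 7 locally.

**Lemma 8.** *Let the instance be $r$-smooth with $r\ge2$, and let $\lambda=1/\rho$. Then every service has an $O(\rho^r)$-accurate network with $O(h^{-n}\log^5(2/h))$ arcs.*

*Proof.* We have $\lambda h^2=\rho^r$, so $\delta_0=O(\rho^r)$. If $\rho$ is not small, then $1/h=O(1)$ and Lemma 2 suffices. If $\Delta$ is constant, the costs in Lemma 2 are separable, and one inner node with $2|\mathcal D_h|$ arcs realizes them. We exclude these cases and write $F=F_a$.

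*Step 1: Localization.* Divide $\Theta$ into $O(\rho^{-n})$ cubes of side at most $\rho$. Fix one with center $\theta^\circ$, and put
$$u^\circ=\theta^\circ-\nabla g(\theta^\circ)/K,\qquad v^\circ=\Delta(\theta^\circ),\qquad J=D\Delta(\theta^\circ).$$
Let $X$ and $Y$ consist of the points of $\mathcal D_h$ within distance $2\sqrt n\rho$ of $u^\circ$ and $v^\circ$, respectively. By (2), each matched triple with $\theta$ in the cube has $(u,v)\in X\times Y$.

Let $\tilde F$ arise from $F$ by replacing $g$ and $\Delta$ with their Taylor polynomials $\tilde g$ and $\tilde\Delta$ of degree $r-1$ at $\theta^\circ$. Then
$$F-\tilde F=g-\tilde g+\tfrac{K'}2\langle\Delta-\tilde\Delta,\ \Delta+\tilde\Delta-2v\rangle .$$
Take $(u,v)\in X\times Y$ and $\theta\in\Theta$ with $|\theta-\theta^\circ|=O(\rho)$. The Taylor remainders are $O(\rho^r)$ and their derivatives are $O(\rho^{r-1})$. Moreover, $K'=O(1/\rho)$ and $\Delta+\tilde\Delta-2v=O(\rho)$. This gives
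$$F-\tilde F=O(\rho^r),\qquad\nabla_\theta F-\nabla_\theta\tilde F=O(\rho^{r-1}).\tag{4}$$

*Step 2: The network of a cube.* In coordinates centered at $(\theta^\circ,u^\circ,v^\circ)$, the polynomial $\rho\tilde F$ has nonconstant coefficients $O(1)$. Its gradient in $\theta$ vanishes at the center. By (1), its Hessian in $\theta$ at the center satisfies
$$H=\rho\big(D^2\tilde g(\theta^\circ)+K'J^TJ-KI\big)\preceq-\frac{\rho K}{2d_e}I\preceq-I .$$
So Lemma 6 applies to $-\rho\tilde F$ and yields the smooth function
$$\psi(u,v)=\max_{|\theta-\theta^\circ|\le\sigma}\rho\tilde F(\theta,u,v).$$
Here $\theta$ is not restricted to $\Theta$. If $\theta^*$ is the maximizer, then $\nabla_u\psi=\rho K(\theta^*-u)$. Differentiating $\nabla_\theta\tilde F=0$ gives $H\,D_v\theta^*=\rho K'J^T$ at the center. Thus the mixed second derivative of $\psi$ at $(u^\circ,v^\circ)$ is
$$M=(\rho K)(\rho K')H^{-1}J^T .$$
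Since $\rho K,\rho K'\ge1$, Definition 1 implies $\|M^{-1}\|=O(1)$ if $r\ge3$.

On $X\times Y$, the function $\psi$ differs from its Taylor polynomial of degree $r$ by $O(\rho^{r+1})=O(h^2)$. We apply Lemma 7 to this polynomial and multiply all costs by $\lambda$. The resulting network realizes $\lambda\psi$ up to $O(\rho^r)$ and has $O((\rho/h)^n\log^5(2/h))$ arcs.

*Step 3: Condition (i).* Let $(u,v)\in X\times Y$, and let $\theta^\circ+z$ maximize $F(\cdot,u,v)$ over $\Theta$. Both $K|\theta^\circ-u|$ and $K'|v^\circ-v|$ are $O(1)$. Expanding the squares and using (1) gives
$$0\le F(\theta^\circ+z,u,v)-F(\theta^\circ,u,v)\le O(|z|)-\lambda|z|^2 .$$
Hence $|z|=O(\rho)$, which is below $\sigma$ for small $\rho$. Now (4) yields $\max_\Theta F(\cdot,u,v)\le\lambda\psi(u,v)+O(\rho^r)$.

*Step 4: Condition (ii).* Let $(\theta,u,v)$ be matched with $\theta$ in the cube. As $\rho^{r-1}\le\rho^{(r-1)/2}=\lambda h$, (2) and (4) give $|\nabla_\theta\tilde F(\theta,u,v)|=O(\lambda h)$. The function $\tilde F(\cdot,u,v)$ is $\lambda/2$-strongly concave on the ball, so
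$$\lambda\psi(u,v)\le\tilde F(\theta,u,v)+\frac{|\nabla_\theta\tilde F(\theta,u,v)|^2}{\lambda}\le F(\theta,u,v)+O(\rho^r).$$

Finally, take the union of the networks of all cubes, sharing only inputs and outputs. Its distance is the minimum of their distances. Condition (i) holds because it holds for each cube. Condition (ii) is provided by a cube containing $\theta$. Summing the numbers of arcs proves the size bound. ∎

## 6 Converging to the Optimum from Below

We can now combine the constructions.

**Theorem 9.** *In each of the following cases, there are expansions $G_h$ for $h=1,\frac12,\frac14,\dots$ such that every rotation satisfies*
$$c(\pi)-\varepsilon_h\le c_{G_h}(\pi)\le c_{G_{h/2}}(\pi)\le c(\pi).$$

*(a) If the instance is $2$-smooth, one can take*
$$\varepsilon_h=8n\kappa^2q^4\Lambda^2h^2,$$
*with $(2/h+1)^n$ state nodes per event and no inner nodes except one per vehicle.*

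*(b) If the instance is $r$-smooth for some $r\ge1$, one can take*
$$\varepsilon_h=O\big(h^{2r/(r+1)}\big),$$
*with $O(h^{-n}\log^5(2/h))$ nodes and arcs per arc of $\mathcal E$.*

*In both cases, $\mathrm{OPT}_{G_h}$ and $\mathrm{LP}_{G_h}$ are nondecreasing under refinement. They converge from below to $\mathrm{OPT}$ and $\mathrm{LP}$, respectively, with error at most $\varepsilon_h|\mathcal V|$. The constants in (b) are polynomial in $\kappa q\Lambda$ for fixed $n$ and $r$, and do not otherwise depend on the instance.*

*Proof.* It suffices to establish (3) with numbers $\delta=\delta(h)$ that satisfy $\delta(h/2)\le\delta(h)/2$. Then we can take $\varepsilon_h=4q\delta(h)$, and
$$c_{G_h}\le c-2q\delta(h)\le c-4q\delta(h/2)\le c_{G_{h/2}}.$$
The statements on the optimal values follow from Lemma 1.

For (a), apply Lemmas 2 and 3 with $\lambda=1$ and $\delta=\delta_0$.

For (b) with $r\ge2$, apply Lemmas 8 and 3 with $\delta=C'h^{2r/(r+1)}$, where $C'=O(1)$ is sufficiently large and independent of $h$.

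For $r=1$, we follow the error propagation in [1, Theorem 8]. Use the grid $\{0,h,\dots,1\}^n$, and connect $u$ to a grid point nearest to $\Delta_a(u)$ at cost $g_a(u)$. Round the initial parameters in the same way. After $k$ services, the parameter error is at most $(k+1)\Lambda\eta$. So the cost of a rotation changes by at most $q\delta$, where $\delta=\kappa q\Lambda\eta$. Subtracting $3q\delta$ on the start arcs gives (3). ∎

Solving $\varepsilon_h\le\varepsilon$ for $h$ in (b) shows that, for $0<\varepsilon\le1$, the program (AP) needs only
$$O\big(\varepsilon^{-n/2-n/(2r)}\log^5(2/\varepsilon)\big)$$
variables and constraints per arc of $\mathcal E$. This proves the table in Section 1.2.

The graphs $G_h$ can be used directly in the refinement algorithm of [1]. In each iteration, one solves (AP), evaluates the resulting rotations with the exact degradation functions, and halves $h$. By Lemma 1, the upper and lower bounds of an iteration differ by at most $\varepsilon_h|\mathcal V|$.

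**Remark 1.** If the alignment assumption of [1] does hold, the dimension can be reduced as well. Let the costs be as in [1], and rescale a nonconstant $\mathbb P_f$ affinely to a function $\bar P$ with range $[0,1]$. Alignment, applied in both directions, shows that $\bar P(\Delta_a(\theta))$ and $g_a(\theta)$ depend only on $\bar P(\theta)$. Let $\gamma:[0,1]\to\Theta$ satisfy $\bar P(\gamma(s))=s$. Then the data $\bar P\circ\Delta_a\circ\gamma$ and $g_a\circ\gamma$, with initial parameters $\bar P(\theta_0)$, give the same rotation costs. Whenever this reduced instance is $r$-smooth, Theorem 9 applies to it with $n=1$.

## 7 Limiting the Order of Convergence

It remains to ask whether other graphs can do better. The next theorem allows arbitrary arc costs and graphs that are tailored to the instance. It therefore also covers adaptive refinement.

**Theorem 10.** *For all $n,N\ge1$, there is an instance with two vehicles and at most $4(n+\log_2N)$ trips that has the following properties. It is $r$-smooth for every $r$, with bounds on $\kappa$ and $\Lambda$ that are independent of $N$. Every expansion $G$ with $c_G\le c$ and at most $N$ state nodes per event satisfies*
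$$\mathrm{OPT}-\mathrm{OPT}_G\ge\frac3{1024\,n}N^{-2/n}.$$
*If $G$ is also deterministic, then*
$$\mathrm{OPT}-\mathrm{OPT}_G\ge\frac3{1024\,n}N^{-1/n}.$$

*Proof.* Let $\ell\ge1$ be minimal with $2^{n\ell}>N$. Then $2^\ell\le2N^{1/n}$.

*Step 1: The instance.* Fix an infinitely differentiable $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$, $\chi=1$ on $[\frac18,\frac78]$, and $|\chi'|\le16$. There is one location and no workshop. The time horizon has two halves, which meet in a middle event. Each half consists of consecutive slots $(i,j)\in\{1,\dots,n\}\times\{1,\dots,\ell\}$ in lexicographic order.

Slot $(i,j)$ contains two parallel trips, each requiring one vehicle. They replace the $i$th coordinate $\theta_i$ by
$$\theta_i+2^{-j-4}\chi(\theta_i)\qquad\text{and}\qquad\theta_i-2^{-j-4}\chi(\theta_i),$$
respectively. These maps are bijections of $[0,1]$ with derivative in $[1-2^{-j},1+2^{-j}]$. Waiting does not change the parameter, so $\Lambda\le\exp(2n)$. Let
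$$\mathbb P_f(\theta)=\frac1n\sum_{i=1}^n\phi(\theta_i),\qquad\phi(s)=3s^2-2s^3,$$
let $c_F=1$, and let all other costs vanish. These data are smooth as claimed. The vehicles start with all coordinates equal to $\frac14$ and $\frac34$, respectively.

In an integral plan, the first vehicle chooses a sign in each slot and the second takes the opposite one. The first stays in $[\frac18,\frac38]^n$, and the two parameter vectors always sum to $(1,\dots,1)$. Since $\phi(s)+\phi(1-s)=1$, all integral plans are optimal.

Let $Z=\{\sum_{j=1}^\ell\pm2^{-j-4}\}$. This symmetric set has $2^\ell$ points with spacing $2^{-\ell-3}$, and its maximum $\zeta$ is at least $2^{-5}$. We index the choices of the first vehicle by its total displacements $x,y\in Z^n$ in the two halves.

Put $\varepsilon=\mathrm{OPT}-\mathrm{OPT}_G$. Each rotation $(x,y)$ belongs to an optimal plan, and the cost of the other rotation in that plan is not overestimated. Therefore
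$$c(x,y)-\varepsilon\le c_G(x,y)\le c(x,y)\qquad\text{for all }x,y\in Z^n.\tag{5}$$

*Step 2: Exchanging the second halves.* Suppose that $(x_i-x_i')(y_i-y_i')\le0$ for all $i$, and consider
$$\Xi=c(x,y')+c(x',y)-c(x,y)-c(x',y').$$
The costs of the first half cancel. For a slot of the second half, let $\bar y$ and $\bar y'$ be the displacements accumulated in this half up to the end of the slot. As the step lengths halve, $\bar y_i-\bar y_i'$ is zero or has the sign of $y_i-y_i'$. The slot contributes
$$-\frac1n\sum_{i=1}^n\int_{x_i'}^{x_i}\int_{\bar y_i'}^{\bar y_i}\phi''(\tfrac14+s+t)\,dt\,ds$$
to $\Xi$. Since $\phi''\ge\frac32$ on $[\frac18,\frac38]$, all contributions are nonnegative. The last slot contributes at least $\frac3{2n}\sum_i|x_i-x_i'|\,|y_i-y_i'|$.

Suppose in addition that cheapest counterparts of $(x,y)$ and $(x',y')$ use the same state node at the middle event. Exchanging their second halves gives
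$$c_G(x,y')+c_G(x',y)\le c_G(x,y)+c_G(x',y').$$
By (5), this implies $\Xi\le2\varepsilon$, and hence
$$\varepsilon\ge\frac3{4n}\sum_{i=1}^n|x_i-x_i'|\,|y_i-y_i'|.\tag{6}$$

*Step 3: Counting.* Fix a cheapest counterpart of $(x,-x)$ for each $x\in Z^n$. Since $|Z^n|>N$, two of them share their middle state node. Then (6) yields
$$\varepsilon\ge\frac3{4n}4^{-\ell-3}\ge\frac3{1024\,n}N^{-2/n}.$$

If $G$ is deterministic, the middle state node depends on $x$ only, so it coincides for some $x\ne x'$. Choose $y\in\{-\zeta,\zeta\}^n$ with $y_i(x_i-x_i')\le0$ for all $i$, and put $y'=-y$. Now (6) yields
$$\varepsilon\ge\frac3{4n}2^{-\ell-3}2^{-4}\ge\frac3{1024\,n}N^{-1/n}.\qquad∎$$

For fixed $n$, these instances have $q$ of order $\log N$. On them, Theorem 9(a) therefore matches the first bound up to a power of $\log N$. Since isolated state nodes can be deleted, both bounds also apply to expansions with at most $N$ arcs. For $n=1$, the functions $\mathbb P_f$ and $\Delta_a$ are strictly increasing, so the instances satisfy the hypotheses of [1]. Rounding is thus limited to first order even under these hypotheses.

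## 8 Conclusion

We have shown that the flow formulation of Prause and Borndörfer converges from below without alignment or monotonicity assumptions, once its graph is suitably changed. For smooth data, the number of variables needed for an error $\varepsilon$ drops from $\varepsilon^{-n}$ to nearly its square root. Rounding cannot achieve this gain, and no underestimating expansion has an exponent below $n/2$.

Several questions remain. For fixed $r$, the best exponent for the number of arcs lies between $n/2$ and $n/2+n/(2r)$, and we have not determined it. We also do not know whether invertible Jacobians are necessary for $r\ge3$. Finally, the constants in Section 5 are large and no computational experiments were carried out, so the accuracy at which the new graphs pay off on real timetables is still unknown.
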